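# Covariate Balancing without Harm under Random Sampling: A Product Inequality and the Losses That Can Be Protected

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rerandomization and regression adjustment improve on the difference in means under complete randomization in large samples, but at a given sample size either can be worse. We study how much of the improvement can be guaranteed exactly when the units are independent and identically distributed. We construct a sequential design, with fixed group sizes and any rational allocation ratio, that satisfies a product inequality for every population and every sample size compatible with its blocks. Consequently, the moment generating function of the estimation error never exceeds that under complete randomization, and Chernoff bounds and confidence sets based on fixed products remain exactly valid.

For equal groups, an even number of pairs and bounded outcomes, we then determine all continuous even losses $L$ for the sample average effect that a design can protect while reducing the variance in some population. They are the losses for which $L(u+v)-L(u-v)$ is a positive semidefinite kernel, and our design protects all of them at once. In particular, $|u|^\gamma$ can be protected if and only if $\gamma\le2$.

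These guarantees have no first-order cost. Under fourth-moment conditions, and with the covariance of the covariates known up to constant factors, the design attains the precision of perfect linear balance with $o(n)$ covariates. A second, tuning-free design for equal groups satisfies the product inequality for any $K<n/2$ covariates with a joint density.

## 1. Introduction

Randomization balances covariates on average (Fisher, 1935), but the realized treatment groups can still differ. Experimenters often respond by drawing the assignment several times (Bruhn and McKenzie, 2009). Morgan and Rubin (2012) formalized this practice, and Li, Ding and Rubin (2018) derived its large-sample theory. Wang and Li (2023) studied the best-choice rerandomization, which keeps the best of $T$ complete randomizations. They showed that it reduces both the asymptotic variance and the asymptotic quantile ranges of the difference in means, relative to the completely randomized experiment (CRE). With $K=o(\log n)$ covariates it can reach the precision of perfect balance, and it is then a design-stage counterpart of regression adjustment (Lin, 2013).

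These are limiting statements, whereas balance matters most in small experiments with many covariates. There one would like to know that balancing cannot make the estimate worse, and that an analysis which ignores it remains valid. Wang and Li (2023, Section 4.3) address the first concern by worst-case calculations, and Ribeiro Junior and Branson (2025) study finite-sample performance by simulation.

For fixed finite populations no such guarantee exists, because a gain for some outcomes forces a loss for others (Wu, 1981; Kallus, 2018). For randomly sampled units this obstruction disappears. Stratified sampling, for example, does not increase the variance (Athey and Imbens, 2017). But stratification accommodates few covariates, and a comparison of variances says little about large errors.

In this paper we ask for which measures of error balancing can be made harmless, at a given sample size and for every population. We obtain three main results.

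1. A design that we call the *polygon design* satisfies
$$
\mathbb E\prod_{i\text{ treated}}g_1(U_i)\prod_{i\text{ control}}g_0(U_i)\le(\mathbb Eg_1)^{n_1}(\mathbb Eg_0)^{n_0}\tag{1}
$$
for all nonnegative functions $g_1,g_0$ of a unit's covariates and potential outcomes. The CRE gives equality. This yields exact tail bounds and confidence sets without any condition on the covariates.
2. For equal groups, we characterize the losses that any variance-reducing design can protect, and the polygon design protects all of them. Thus the variance comparison of Wang and Li (2023) has an exact counterpart, as does a comparison of absolute errors. Their comparison of quantile ranges has none.
3. Under moment and scaling conditions, the same design attains the precision of perfect balance when $K=o(n)$.

We briefly review the closest work. First, the Gram–Schmidt walk of Harshaw et al. (2024) has finite-sample variance and tail bounds for fixed populations. These allow an inflation factor that exceeds one whenever covariates are used. Davezies, Hollard and Vergara Merino (2024) and Cytrynbaum (2026) also study designs for many covariates.

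Second, our construction belongs to the family of self-balancing walks (Alweiss, Liu and Sawhney, 2021; Arbour et al., 2022). The idea of giving such a walk an exactly Gaussian stationary law is due to Liu, Sah and Sawhney (2022). We combine it with the acceptance step of Metropolis et al. (1953) and the representation of stationary chains by cycles (Kalpazidou, 1995).

Third, our proof of (1) uses the power inequality for the numerical radius (Berger, 1965; Pearcy, 1966). It is related in spirit to displacement bounds for reversible chains (Carne, 1985; Lyons and Zheng, 1988). To our knowledge, neither (1) for a design that balances many covariates nor the characterization of losses has appeared in the literature.

Section 2 gives the framework and shows that the usual methods can do harm. Section 3 presents the design and its finite-sample theory. Sections 4 and 5 treat precision and inference. Section 6 considers proportionally many covariates, and Section 7 concludes. All proofs are in the supplementary material.

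## 2. Framework and notation

### 2.1. Potential outcomes, covariates and designs

The units $U_i=(x_i,Y_i(1),Y_i(0))$, $1\le i\le n$, are independent and identically distributed (i.i.d.), with $x_i\in\mathbb R^K$. We call their common law the population. A design draws $Z\in\{0,1\}^n$ with $\sum_iZ_i=n_1$, using only the covariates and independent randomness. Write $n_0=n-n_1$ and $r_z=n_z/n$. Expectations are over both the units and the assignment, and $\mathbb E_{\rm CRE}$ denotes expectation under the CRE.

Let $\tau_n=n^{-1}\sum_i\{Y_i(1)-Y_i(0)\}$ be the sample average effect, and let $\tau=\mathbb E\tau_n$ when this exists. The difference in means $\hat\tau$ satisfies
$$
\hat\tau-\tau_n=\frac1{nr_1r_0}\sum_{i=1}^n(Z_i-r_1)y_i,\qquad y_i=r_0Y_i(1)+r_1Y_i(0).\tag{2}
$$
Hence $\mathbb E_{\rm CRE}(\hat\tau-\tau_n)^2=\operatorname{Var}(y)/(nr_1r_0)$. When second moments exist, let $\beta$ be the slope of the population linear regression of $y$ on $x$, and put $R^2=\operatorname{Var}(\beta^\top x)/\operatorname{Var}(y)$. The precision of perfect linear balance corresponds to multiplying this mean squared error by $1-R^2$.

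### 2.2. Harm from rerandomization and from adjustment

**Proposition 1.**

(i) Let $n_1=n_0$ and $K=1$, and fix $T$. There is a sequence of populations for which the best-choice rerandomization using the Mahalanobis distance satisfies
$$
\liminf_{n\to\infty}\frac{\mathbb E(\hat\tau-\tau_n)^2}{\mathbb E_{\rm CRE}(\hat\tau-\tau_n)^2}\ge e^{-1}\,\mathbb E\Big(\max_{t\le T}W_t\Big)^2,
$$
where the $W_t$ are independent standard Gaussian variables.

(ii) Under the CRE, fix the law of $x$. Suppose an estimator of $\tau$ has mean squared error at most that of $\hat\tau$ in every population with this covariate law. Then it equals $\hat\tau$ almost surely in every such population in which each $Y(z)$ has a conditional density given $x$.

The bound in (i) exceeds $3.8$ for $T=1000$ and grows like $\log T$. Part (ii) follows from classical admissibility theory. It shows that the possibility of harm from adjustment, raised by Freedman (2008), cannot be removed in finite samples by choosing a better estimator. A guarantee must therefore come from the design.

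## 3. Finite-sample theory for the polygon design

### 3.1. The design

Let $r_1=a/b$ for integers $0<a<b$, and let $n=bNG$. Divide the units, in their given order, into $G$ *runs*, each consisting of $N$ *blocks* of $b$ units. Each block receives one of the $b$ cyclic shifts $z^{(1)},\dots,z^{(b)}$ of the vector with $a$ ones followed by $b-a$ zeros. We call these *patterns* and read their indices modulo $b$.

For a block with covariates $x_1,\dots,x_b$, define
$$
v_j=\sum_{i=1}^b(z^{(j)}_i-r_1)x_i,\qquad o_0=0,\qquad o_j=v_1+\dots+v_j.
$$
Thus $v_j$ is the imbalance created by pattern $j$. Each position is treated in exactly $a$ patterns, so $o_b=0$. The $v_j$ are therefore the edges of a closed polygon.

Fix a positive definite matrix $\Sigma$ and a number $p\ge1$, and let $\phi$ be the density of $\mathcal N(0,\Sigma)$. For each block put
$$
c(s)=\Big\{\sum_{l=0}^{b-1}\phi(s+o_l)^{-p}\Big\}^{-1/p},\qquad \alpha_j(s)=\frac{c(s-o_{j-1})}{\phi(s)}\in(0,1).\tag{3}
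$$
The function $c$ is a smoothed minimum of $\phi$ over the vertices of the translated polygon.

Each run starts from an independent state $S_0\sim\mathcal N(0,\Sigma)$. When the current state is $s$, the next block is assigned as follows.

1. Draw $j$ uniformly from $\{1,\dots,b\}$.
2. With probability $\alpha_j(s)$, use pattern $j$ and move the state to $s+v_j$.
3. Otherwise keep the state, and use pattern $j$ or pattern $j-1$ with probability $1/2$ each.

When most proposals are accepted, the change in the state is close to the accumulated imbalance. Since the state stays Gaussian, this imbalance stays small. The choice between two adjacent patterns in step 3 is what makes the inequality below exact. For fixed $b$, the design takes $O(nK)$ operations after the covariates have been multiplied by $\Sigma^{-1/2}$.

### 3.2. The product inequality

Let $B_k$ be the tuple of units in block $k$, and let $J_k$ be the pattern it receives.

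**Theorem 1.** Under the polygon design, for every population and every choice of $N,G,\Sigma,p$, we have $\mathbb P(Z_i=1\mid U_1,\dots,U_n)=r_1$ for all $i$. Moreover, for every measurable $w\ge0$,
$$
\mathbb E\prod_{k=1}^{n/b}w(B_k,J_k)\le\Big\{\frac1b\sum_{j=1}^b\mathbb E\,w(B_1,j)\Big\}^{n/b}.\tag{4}
$$
In particular, (1) holds.

The right side of (4) is the value obtained when the patterns are independent and uniform. The covariates may be discrete, collinear or heavy-tailed, and $K$ may exceed $n$.

**Corollary 1.** Under the polygon design the following hold.

(i) For all real $t$, $\mathbb Ee^{t(\hat\tau-\tau_n)}\le\mathbb E_{\rm CRE}\,e^{t(\hat\tau-\tau_n)}$ and $\mathbb Ee^{t\hat\tau}\le\mathbb E_{\rm CRE}\,e^{t\hat\tau}$.

(ii) For square-integrable $h_1,h_0$,
$$
\operatorname{Var}\Big\{\sum_ih_{Z_i}(U_i)\Big\}\le n_1\operatorname{Var}(h_1)+n_0\operatorname{Var}(h_0).
$$

(iii) If the potential outcomes are square-integrable, then $\hat\tau$ is unbiased and has no larger mean squared error than under the CRE, for both $\tau_n$ and $\tau$. The usual variance estimator $s_1^2/n_1+s_0^2/n_0$, formed from the two sample variances, has expectation at least $\operatorname{Var}(\hat\tau)$.

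**Remark 1.** The matrix $\Sigma$ must not depend on the units in the runs. It may be computed from an initial, completely randomized batch. Conditioning on that batch shows that (1) then holds for the combined experiment.

### 3.3. The losses that can be protected

Now let $n_1=n_0$. For an even function $L:\mathbb R\to\mathbb R$, say that a design *protects* $L$ if
$$
\mathbb E\,L(\hat\tau-\tau_n)\le\mathbb E_{\rm CRE}\,L(\hat\tau-\tau_n)
$$
in every population with bounded potential outcomes. The CRE trivially protects every loss. We therefore call a design *useful* if it has strictly smaller mean squared error for $\tau_n$ than the CRE in at least one such population.

**Theorem 2.** Let $n=2NG$ with $N$ even, and let $L$ be even and continuous. The following are equivalent.

(i) The kernel $k_L(u,v)=L(u+v)-L(u-v)$ is positive semidefinite on $\mathbb R$.

(ii) The polygon design with $b=2$ protects $L$, for every $\Sigma$ and $p$.

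(iii) Some useful design with $n_1=n_0$ protects $L$.

The implication from (iii) to (i) holds for every even $n$ and without continuity.

Thus one design protects every continuous even loss that any useful design can protect. Kernels of this form go back to Krein (see Berezanskii, 1968, Chapter VIII). They also arise in inequalities between sums and differences of i.i.d. variables (Buja et al., 1994). The class contains $u^2$, $\cosh(tu)$ and $1-\cos(tu)$, and it is closed under positive linear combinations.

**Corollary 2.**

(i) With $b=2$ and $N$ even, the polygon design satisfies $\mathbb E|\hat\tau-\tau_n|^\gamma\le\mathbb E_{\rm CRE}|\hat\tau-\tau_n|^\gamma$ for all $0<\gamma\le2$ and all populations, bounded or not.

(ii) No useful design with $n_1=n_0$ protects $|u|^\gamma$ for any $\gamma>2$, or $1(|u|>t)$ for any $t>0$.

So balancing can preserve every Chernoff bound for an error probability, but it cannot always preserve the error probability itself.

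## 4. Precision with a diverging number of covariates

We now fix $a$ and $b$, and allow $K$ and the population to vary with $n$.

**Condition 1.** For a constant $\kappa\ge1$ not depending on $n$:

(i) a known positive definite matrix $\Sigma_0$ satisfies $\kappa^{-1}\operatorname{Cov}(x)\preceq\Sigma_0\preceq\kappa\operatorname{Cov}(x)$;

(ii) $Y(1)$, $Y(0)$ and $\beta^\top x$ have fourth central moments at most $\kappa$.

Given a run length $N\ge K$, set
$$
\rho=N/K,\qquad\Sigma=N\rho^{-1/9}\Sigma_0,\qquad p=\rho^{2/9}.\tag{5}
$$

**Theorem 3.** Under Condition 1, the polygon design with parameters (5) satisfies
$$
\big\{nr_1r_0\,\mathbb E(\hat\tau-\tau_n)^2\big\}^{1/2}\le\big\{(1-R^2)\operatorname{Var}(y)\big\}^{1/2}+C\rho^{-1/18},
$$
where $C$ depends only on $b$ and $\kappa$.

With a single run, $\rho=n/(bK)$, so the remainder vanishes whenever $K=o(n)$. We have not tried to optimize its exponent. For comparison, Wang and Li (2023, Theorems 3–5) reach the factor $1-R^2$ when $\log T/K\to\infty$, with $T$ at most polynomial in $n$. Their result concerns fixed populations, whereas ours uses random sampling. If $\Sigma_0$ is chosen badly, the gain may be lost, but Theorems 1 and 2 still hold.

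## 5. Statistical inference under the polygon design

### 5.1. Exact inference that ignores the balancing

**Corollary 3.** Let $w_\lambda\ge0$ be jointly measurable functions of $\lambda$ and the observed data in one block, and let $\nu$ be a probability measure on $\lambda$. Suppose that, under a null hypothesis, each $w_\lambda$ has expectation at most one when the pattern is drawn uniformly and independently of the units. Then the test that rejects when
$$
\int\prod_{k=1}^{n/b}w_\lambda(B_k,J_k)\,\nu(d\lambda)\ge1/\alpha
$$
has level at most $\alpha$ under the polygon design.

For example, suppose the outcomes lie in $[0,1]$, and let $D_k$ be the difference in means within block $k$. For any $\nu$ on $[-1/2,1/2]$, the set
$$
\Big\{\theta\in[-1,1]:\int\prod_k\{1+\lambda(D_k-\theta)\}\,\nu(d\lambda)<1/\alpha\Big\}
$$
covers $\tau$ with probability at least $1-\alpha$. This is a mixture betting confidence set of the kind developed for independent data (Waudby-Smith and Ramdas, 2024). By Corollary 1(i), Hoeffding's interval $\hat\tau\pm\{\log(2/\alpha)/(2nr_1r_0)\}^{1/2}$ is also valid. Neither procedure requires the analyst to know the covariates, $\Sigma$ or $p$. Corollary 3 does not cover bets that adapt to earlier blocks.

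### 5.2. Inference that reflects the gain

The differences in means $\hat\tau_1,\dots,\hat\tau_G$ of the runs are i.i.d., and their average is $\hat\tau$. For $G\ge2$,
$$
\hat V=\frac1{G(G-1)}\sum_{g=1}^G(\hat\tau_g-\hat\tau)^2
$$
is therefore unbiased for $\operatorname{Var}(\hat\tau)$.

**Theorem 4.** Assume Condition 1 and (5). Suppose that $N/K\to\infty$, that $G\to\infty$, and that $\sum_z\mathbb E\operatorname{Var}\{Y(z)\mid x\}$ is bounded away from zero. Then $(\hat\tau-\tau)/\hat V^{1/2}$ converges in distribution to $\mathcal N(0,1)$, and
$$
n\hat V\le\frac{(1-R^2)\operatorname{Var}(y)}{r_1r_0}+\operatorname{Var}\{Y(1)-Y(0)\}+o_{\mathbb P}(1).
$$

The first two terms on the right equal $n$ times the variance, under the CRE, of the estimator adjusted with the true coefficient $\beta$. The Wald interval reaches this benchmark without fitting a regression.

## 6. Proportionally many covariates

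There is a second route to the product inequality. Let $n=2N$ and $K<N$, and pair the units in their given order. Let $H$ be the hat matrix of the $N\times K$ matrix of within-pair covariate differences. Draw $g\sim\mathcal N(0,I_N)$. In pair $k$, treat the first unit if the residual $\{(I-H)g\}_k$ is positive, and the second unit otherwise.

This *residual-sign design* is affine invariant and has no tuning parameter. It is an instance of the Gaussian rounding of Goemans and Williamson (1995), used for experiments by Bhat et al. (2020) and Guo, Liang and Toulis (2025).

**Theorem 5.** If $x$ has a density on $\mathbb R^K$, the residual-sign design satisfies the conclusions of Theorem 1 with $b=2$, and hence those of Corollaries 1 and 3. If in addition $(x,y)$ is jointly Gaussian with $\operatorname{Var}(y)>0$, then
$$
\frac{\mathbb E(\hat\tau-\tau_n)^2}{\mathbb E_{\rm CRE}(\hat\tau-\tau_n)^2}\le1-\frac2\pi\cdot\frac{N-K}{N-K+2}\,R^2.
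$$

In the Gaussian case, this design removes asymptotically at least $63\%$ of the explainable variance even when $K=0.49n$. The proof identifies the assignment with the sign pattern of a linear dependence among random vectors. The product inequality then follows from the continuous upper bound theorem of Wagner and Welzl (2001).

## 7. Discussion

Design and adjustment can reach the same asymptotic precision, but they differ in finite samples. Under random sampling, a design can reach that precision without ever increasing the moment generating function of the error. Adjustment cannot guarantee this even for the variance.

The results have three limitations. First, the comparisons average over the sampling of units, and we make no claim about worst-case fixed populations. Second, Theorem 2 concerns equal groups and the sample average effect, and we do not characterize the protected losses in other cases. Third, Theorem 3 needs an approximate scale for the covariates. The residual-sign design does not, but for it we prove only a partial gain.

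## References

Alweiss, R., Liu, Y. P. and Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. *Proceedings of STOC*.

Arbour, D., Dimmery, D., Mai, T. and Rao, A. (2022). Online balanced experimental design. *Proceedings of ICML*.

Athey, S. and Imbens, G. W. (2017). The econometrics of randomized experiments. *Handbook of Economic Field Experiments*, Vol. 1.

Berezanskii, Ju. M. (1968). *Expansions in Eigenfunctions of Selfadjoint Operators*. American Mathematical Society.

Berger, C. A. (1965). A strange dilation theorem. *Notices of the American Mathematical Society* 12, 590.

Bhat, N., Farias, V. F., Moallemi, C. C. and Sinha, D. (2020). Near-optimal A-B testing. *Management Science* 66, 4477–4495.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics* 22, 22–42.

Bruhn, M. and McKenzie, D. (2009). In pursuit of balance: Randomization in practice in development field experiments. *American Economic Journal: Applied Economics* 1, 200–232.

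Buja, A., Logan, B. F., Reeds, J. A. and Shepp, L. A. (1994). Inequalities and positive-definite functions arising from a problem in multidimensional scaling. *Annals of Statistics* 22, 406–438.

Carne, T. K. (1985). A transmutation formula for Markov chains. *Bulletin des Sciences Mathématiques* 109, 399–405.

Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.

Davezies, L., Hollard, G. and Vergara Merino, P. (2024). Revisiting randomization with the cube method. arXiv:2407.13613.

Fisher, R. A. (1935). *The Design of Experiments*. Oliver and Boyd.

Freedman, D. A. (2008). On regression adjustments to experimental data. *Advances in Applied Mathematics* 40, 180–193.

Goemans, M. X. and Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM* 42, 1115–1145.

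Guo, W., Liang, T. and Toulis, P. (2025). Gaussianized design optimization for covariate balance in randomized experiments. arXiv:2502.16042.

Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association* 119, 2934–2946.

Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. *Journal of the Royal Statistical Society B* 80, 85–112.

Kalpazidou, S. L. (1995). *Cycle Representations of Markov Processes*. Springer.

Li, X., Ding, P. and Rubin, D. B. (2018). Asymptotic theory of rerandomization in treatment–control experiments. *Proceedings of the National Academy of Sciences* 115, 9157–9162.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. *Annals of Applied Statistics* 7, 295–318.

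Liu, Y. P., Sah, A. and Sawhney, M. (2022). A Gaussian fixed point random walk. *Proceedings of ITCS*.

Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 249–271.

Metropolis, N., Rosenbluth, A. W., Rosenbluth, M. N., Teller, A. H. and Teller, E. (1953). Equation of state calculations by fast computing machines. *Journal of Chemical Physics* 21, 1087–1092.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. *Annals of Statistics* 40, 1263–1282.

Pearcy, C. (1966). An elementary proof of the power inequality for the numerical radius. *Michigan Mathematical Journal* 13, 289–291.

Ribeiro Junior, A. C. H. and Branson, Z. (2025). Does rerandomization help beyond covariate adjustment? A review and guide for theory and practice. arXiv:2512.05290.

Wagner, U. and Welzl, E. (2001). A continuous analogue of the upper bound theorem. *Discrete and Computational Geometry* 26, 205–219.

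Wang, Y. and Li, X. (2023). Asymptotic theory of the best-choice rerandomization using the Mahalanobis distance. arXiv:2312.02513.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B* 86, 1–27.

Wu, C.-F. (1981). On the robustness and efficiency of some randomized designs. *Annals of Statistics* 9, 1168–1177.

---

# Supplementary Material

For equal groups we write $\xi_i=2Z_i-1$, so that (2) becomes $\hat\tau-\tau_n=(2/n)\sum_i\xi_iy_i$.

## A1. Proof for the harm from rerandomization and adjustment

**Proof of Proposition 1.** (i) Let $Y_i(1)=Y_i(0)=y_i\sim\mathcal N(0,1)$ and $x_i=y_i+nI_i$, where $I_i$ is an independent Bernoulli$(1/n)$ variable. With probability tending to $e^{-1}$, exactly one unit $i_0$ has $I_{i_0}=1$. Condition on this event.

For the $t$th candidate $\xi^{(t)}$, put $W_{t,n}=n^{-1/2}\xi^{(t)}_{i_0}\sum_i\xi_i^{(t)}y_i$. Given the candidates and $i_0$, these variables are jointly Gaussian with mean zero and variance one. Their correlations tend to zero in probability, so they converge in law to $(W_1,\dots,W_T)$.

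The Mahalanobis distance of candidate $t$ is proportional to $(n+\sqrt nW_{t,n})^2$. With probability tending to one, the chosen candidate therefore has the smallest $W_{t,n}$. Its squared error is $(4/n)W_{t,n}^2$, whereas the CRE has mean squared error $4/n$. Fatou's lemma and symmetry give the result.

(ii) Consider populations in which $Y(1)\sim\mathcal N(r_0\theta,1)$ and $Y(0)\sim\mathcal N(-r_1\theta,1)$, independently of $x$. Here $\tau=\theta$, and $\hat\tau$ is a Gaussian sufficient statistic with known variance. It is admissible for $\theta$ by Blyth (1951) and the Rao–Blackwell theorem.

If the given estimator differed from $\hat\tau$ with positive probability, the average of the two would dominate $\hat\tau$, by strict convexity of the loss. So they agree almost surely in these populations. In the other populations in the statement, the law of the observed data is absolutely continuous with respect to these laws. ∎

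## A2. Proof for the product inequality

To prove Theorem 1, we need two lemmas. Inner products and norms of functions refer to the complex space $L^2(\phi)$.

Fix the covariates of a block. Let $S\sim\phi$ be the state before the block, $S'$ the state after it, and $J$ the pattern used. Let $m_j$ be the law of $(S,S')$ restricted to the event $\{J=j\}$, and define
$$
P_jf(s)=\mathbb E\{f(S')1(J=j)\mid S=s\}.
$$

**Lemma A1.** The two marginals of $m_j$ have densities
$$
\frac\phi b\Big(1+\frac{\alpha_j-\alpha_{j+1}}2\Big)\quad\text{and}\quad\frac\phi b\Big(1-\frac{\alpha_j-\alpha_{j+1}}2\Big).
$$
Consequently, $S'\sim\phi$, $\mathbb P(J=j)=1/b$, $\|P_j\|\le2/b$, and
$$
|\langle P_jf,f\rangle|\le\|f\|^2/b\quad\text{for all }f.\tag{A1}
$$
If $b=2$, then $P_2=P_1^*$.

*Proof.* From state $s$, pattern $j$ is used with a move with probability $\alpha_j(s)/b$. It is used without a move only after a rejection of proposal $j$ or $j+1$, and this has total probability
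$$
\frac1b\Big\{1-\frac{\alpha_j(s)+\alpha_{j+1}(s)}2\Big\}.\tag{A2}
$$
Adding the two probabilities gives the first marginal.

By (3), moves with pattern $j$ arrive at $s$ with density
$$
\phi(s-v_j)\alpha_j(s-v_j)/b=c(s-o_j)/b=\phi(s)\alpha_{j+1}(s)/b.
$$
Adding $\phi(s)$ times (A2) gives the second marginal.

The second marginals sum over $j$ to $\phi$. The two marginals of $m_j$ have the same mass and add up to $2\phi/b$, so that mass is $1/b$. Each is at most $2\phi/b$, and the Cauchy–Schwarz inequality gives $\|P_j\|\le2/b$. Moreover,
$$
|\langle P_jf,f\rangle|\le\int\frac{|f(s)|^2+|f(s')|^2}2\,m_j(ds,ds')=\frac{\|f\|^2}b.
$$

Finally, let $b=2$, so that $v_2=-v_1$. The move from $s$ to $s+v_1$ with pattern 1 and the reverse move with pattern 2 both have density $c(s)/2$. The probability (A2) is the same for both patterns. Hence $m_2$ is $m_1$ with its coordinates exchanged, and $P_2=P_1^*$. ∎

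The next lemma is a form of Berger's power inequality. We include a version of Pearcy's proof.

**Lemma A2.** Let $A$ be a bounded operator on a complex Hilbert space with $|\langle Af,f\rangle|\le\|f\|^2$ for all $f$. Then $\operatorname{Re}\langle A^Nf,f\rangle\le\|f\|^2$ for all $f$ and all $N\ge1$.

*Proof.* Let $\omega=e^{2\pi\mathrm i/N}$ and $f_l=\sum_{k=0}^{N-1}\omega^{lk}A^kf$. Then $(I-\omega^lA)f_l=f-A^Nf$ for each $l$, and $N^{-1}\sum_{l=1}^Nf_l=f$. Therefore
$$
\operatorname{Re}\langle f-A^Nf,f\rangle=\frac1N\sum_{l=1}^N\operatorname{Re}\langle(I-\omega^lA)f_l,f_l\rangle\ge0.\qquad∎
$$

**Proof of Theorem 1.** Condition on all the units. By Lemma A1 and induction, every state has density $\phi$ and every pattern is marginally uniform. This gives the treatment probabilities.

Let $\bar w=b^{-1}\sum_j\mathbb Ew(B_1,j)$. The cases $\bar w=0$ and $\bar w=\infty$ are trivial, so we rescale to $\bar w=1$. Averaging over the random block, define
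$$
A=\mathbb E\sum_{j=1}^bw(B_1,j)P_j.
$$
By Lemma A1, $A$ is bounded and $|\langle Af,f\rangle|\le\|f\|^2$.

Each block is independent of the past, and all blocks have the same law. Conditioning successively on the states in one run therefore gives
$$
\mathbb E\prod_{k=1}^Nw(B_k,J_k)=\langle A^N\mathbf 1,\mathbf 1\rangle,
$$
where $\mathbf 1$ is the constant function. By Lemma A2 this is at most one. Independence of the runs gives (4). To obtain (1), take $w(B,j)=\prod_{i=1}^bg_{z^{(j)}_i}(U_i)$. ∎

**Proof of Corollary 1.** For (i), apply (1) with $g_z=\exp\{t(z-r_1)y/(nr_1r_0)\}$. Then apply it with $g_1=e^{tY(1)/n_1}$ and $g_0=e^{-tY(0)/n_0}$.

For (ii), we may center $h_1$ and $h_0$ because the group sizes are fixed. The sum then has mean zero, by the treatment probabilities in Theorem 1. For bounded $h_z$, take $g_z=e^{th_z}$ in (1) and compare the terms of order $t^2$. The general case follows by approximation in $L^2$.

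For (iii), unbiasedness follows from the treatment probabilities, and the comparisons of mean squared error follow from (ii). If $\bar Y_z$ is the observed mean in arm $z$, then (ii) also gives $\operatorname{Var}(\bar Y_z)\le\operatorname{Var}\{Y(z)\}/n_z$. Hence
$$
\mathbb Es_z^2=\frac{n_z}{n_z-1}\big[\operatorname{Var}\{Y(z)\}-\operatorname{Var}(\bar Y_z)\big]\ge\operatorname{Var}\{Y(z)\}.
$$
So the variance estimator has expectation at least $\operatorname{Var}_{\rm CRE}(\hat\tau)\ge\operatorname{Var}(\hat\tau)$. ∎

## A3. Proof for the characterization of losses

To prove Theorem 2, we need a comparison of characteristic functions.

**Lemma A3.** Let $b=2$ and let $N$ be even. For every population and every real $t$,
$$
\mathbb E\cos\{t(\hat\tau-\tau_n)\}\ge\mathbb E_{\rm CRE}\cos\{t(\hat\tau-\tau_n)\}.
$$
Moreover, the polygon design is useful.

*Proof.* Put $d_k=y_{2k-1}-y_{2k}$. Let $\epsilon_k=1$ if pair $k$ receives pattern $z^{(1)}=(1,0)$, and let $\epsilon_k=-1$ otherwise. One run contributes $F=\sum_{k\le N}\epsilon_kd_k$ to $\sum_i\xi_iy_i$.

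By Lemma A1, the operator
$$
A_t=\mathbb E\big(e^{\mathrm itd_1}P_1+e^{-\mathrm itd_1}P_2\big)
$$
is self-adjoint, and $\langle A_t\mathbf 1,\mathbf 1\rangle=\mathbb E\cos(td_1)$. Since $N$ is even, Jensen's inequality for the spectral measure of $A_t$ at $\mathbf 1$ gives
$$
\mathbb Ee^{\mathrm itF}=\langle A_t^N\mathbf 1,\mathbf 1\rangle\ge\|A_t\mathbf 1\|^N\ge\{\mathbb E\cos(td_1)\}^N\ge0.\tag{A3}
$$
Under the CRE, $\sum_i\xi_iy_i$ is distributed as a sum of $NG$ independent copies of the symmetric variable $d_1$. Multiplying (A3) over the runs proves the first claim.

For the second claim, let $y$ be Bernoulli$(1/2)$ and let $x=ye$ for a fixed vector $e\ne0$. Then $v_1=d_1e/2$. Given the pair and the state $s$, the mean of $\epsilon_1$ is $\{\alpha_1(s)-\alpha_2(s)\}/2$. By (3), this has the sign of $\phi(s+v_1)-\phi(s-v_1)$, which is the sign of $-d_1e^\top\Sigma^{-1}s$.

Hence $\psi(s)=\mathbb E(\epsilon_1d_1\mid S_0=s)$ is nonzero almost everywhere. Since $d_1\in\{0,\pm1\}$,
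$$
\|A_t\mathbf 1\|^2=\{\mathbb E\cos(td_1)\}^2+\|\psi\|^2\sin^2t.
$$
Expanding the first inequality of (A3) at $t=0$ gives $\mathbb EF^2\le N(\mathbb Ed_1^2-\|\psi\|^2)<N\mathbb Ed_1^2$. The runs are independent and have mean zero, so the design is useful. ∎

**Proof of Theorem 2.** Lemma A3 shows that (ii) implies (iii).

*(i) implies (ii).* First suppose that $y$ is bounded and takes values in $n\delta\mathbb Z$ for some $\delta>0$. Then $X=|\hat\tau-\tau_n|/\delta$ is a bounded even integer. Let $\mathsf T_k$ and $\mathsf U_k$ be the Chebyshev polynomials of the first and second kinds, and consider the even polynomial
$$
Q(u)=\mathbb E_{\rm CRE}\mathsf T_X(u)-\mathbb E\,\mathsf T_X(u).
$$

Since $\mathsf T_k(\cosh t)=\cosh kt$, Corollary 1(i) and evenness give $Q\ge0$ for $|u|\ge1$. Since $\mathsf T_k(\cos t)=\cos kt$, Lemma A3 gives $Q\le0$ on $[-1,1]$. So $Q$ is $u^2-1$ times a polynomial that is nonnegative on $\mathbb R$. There are therefore real polynomials $q_1,q_2$ with
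$$
Q=(u^2-1)(q_1^2+q_2^2).
$$

Define a linear functional $\Lambda$ on polynomials by $\Lambda(\mathsf T_k)=L(k\delta)$. For $k,l\ge1$ we have
$$
2(u^2-1)\mathsf U_{k-1}\mathsf U_{l-1}=\mathsf T_{k+l}-\mathsf T_{|k-l|}.
$$
Every real polynomial can be written as $q=\sum_{k\ge1}a_k\mathsf U_{k-1}$, and then
$$
\Lambda\{(u^2-1)q^2\}=\frac12\sum_{k,l}a_ka_l\,k_L(k\delta,l\delta)\ge0.
$$
Hence $\mathbb E_{\rm CRE}L(\hat\tau-\tau_n)-\mathbb EL(\hat\tau-\tau_n)=\Lambda(Q)\ge0$.

For general bounded $y$, round it to $n\delta\mathbb Z$. This does not affect the design, which uses only the covariates. Let $\delta\to0$ and use the uniform continuity of $L$ on bounded sets.

*(iii) implies (i).* Take a population in which the given design strictly reduces the mean squared error. Under its covariate law, define for bounded $f,g$ the symmetric form
$$
\Delta(f,g)=\sum_{i\ne j}\mathbb E\Big\{\Big(\xi_i\xi_j+\frac1{n-1}\Big)f(x_i)g(x_j)\Big\}.
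$$
Because $\sum_i\xi_i=0$, we have $\Delta(1,g)=0$. Under the CRE, $\mathbb E\xi_i\xi_j=-1/(n-1)$. So for $f(x)=\mathbb E(y\mid x)$, the mean squared error of the design minus that of the CRE is $4\Delta(f,f)/n^2$. Hence $\Delta(f,f)<0$.

Fix distinct nonzero $u_1,\dots,u_m$ and real $a_1,\dots,a_m$. Choose $M$ so large that each $g_k=M+a_kf$ is nonnegative. Keep the covariate law and define new outcomes $Y(1)=Y(0)=y$ as follows. Given $x$, let $2y/n$ equal $u_k$ with probability $\varepsilon g_k(x)$, and let it equal zero otherwise. This defines a population for all small $\varepsilon>0$.

Samples with at most one nonzero outcome have the same loss under every assignment, because $L$ is even. Samples with at least three have probability $O(\varepsilon^3)$. For samples with exactly two, use
$$
L(\xi_iu+\xi_jv)=\frac{L(u+v)+L(u-v)}2+\frac{\xi_i\xi_j}2k_L(u,v).
$$
Since $\Delta(g_k,g_l)=a_ka_l\Delta(f,f)$, summing over unordered pairs of units gives
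$$
\mathbb EL(\hat\tau-\tau_n)-\mathbb E_{\rm CRE}L(\hat\tau-\tau_n)=\frac{\varepsilon^2}4\Delta(f,f)\sum_{k,l}a_ka_l\,k_L(u_k,u_l)+O(\varepsilon^3).
$$
The left side is nonpositive, so the double sum is nonnegative. Since $k_L(0,\cdot)=0$, the kernel is positive semidefinite. ∎

**Proof of Corollary 2.** For $0<\gamma<2$, the function $|u|^\gamma$ is a positive multiple of $\int_0^\infty(1-\cos tu)t^{-1-\gamma}dt$. Apply Lemma A3 and Tonelli's theorem. For $\gamma=2$, note that $2(1-\cos tu)/t^2$ is at most $u^2$ and converges to it as $t\to0$. Apply Lemma A3 and Fatou's lemma.

For (ii), positive semidefiniteness requires $k_L(u,v)^2\le k_L(u,u)k_L(v,v)$. For $L=|\cdot|^\gamma$ and $v\downarrow0$, we have $k_L(1,v)\sim2\gamma v$ and $k_L(v,v)=(2v)^\gamma$. So the requirement fails when $\gamma>2$. For $L=1(|\cdot|>t)$ and $0<v<t/2$, it fails because $k_L(v,v)=0$ and $k_L(t,v)=1$. ∎

## A4. Proof for the precision of the polygon design

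In this section, $C$ denotes a constant depending only on $b$ and $\kappa$. To prove Theorem 3, we need the following lemma.

**Lemma A4.** Under Condition 1 and (5), the sum over one run satisfies
$$
\mathbb E\Big\{\sum_{i=1}^{bN}(Z_i-r_1)\beta^\top x_i\Big\}^2\le CN\rho^{-1/9}.
$$

*Proof.* Write $\sigma^2=N\rho^{-1/9}$. Replace $x$ by $\Sigma^{-1/2}x$ and $\beta$ by $\Sigma^{1/2}\beta$, so that $\phi$ becomes standard Gaussian. In these coordinates, $\Gamma=\operatorname{Cov}(x)$ and $\beta$ satisfy
$$
\|\Gamma\|\le C/\sigma^2,\qquad\operatorname{tr}\Gamma\le CK/\sigma^2,\qquad|\beta|^2\le C\sigma^2.
$$

Let $\eta_k$ equal $\beta^\top v_{J_k}$, computed for block $k$, if the proposal in that block is rejected. Let $\eta_k=0$ otherwise. The sum in the lemma is then $\beta^\top(S_N-S_0)+\sum_k\eta_k$. With $\theta_j=\beta^\top(v_j+v_{j-1})$, define
$$
\mu(s)=\mathbb E(\eta_k\mid S_{k-1}=s)=\frac1{2b}\,\mathbb E\sum_j\{1-\alpha_j(s)\}\theta_j.
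$$
The variables $\eta_k-\mu(S_{k-1})$ are martingale differences, and each state has density $\phi$. The second moment in the lemma is therefore at most
$$
C\big(\sigma^2+N\,\mathbb E\eta_1^2+N^2\|\mu\|^2\big).\tag{A4}
$$

First, we bound the effect of rejections. Put
$$
\ell_{jl}=(o_l-o_{j-1})^\top s+\tfrac12|o_l-o_{j-1}|^2,\qquad q_{jl}=e^{p\ell_{jl}}\Big(\sum_{l'}e^{p\ell_{jl'}}\Big)^{-1-1/p}.
$$
By (3), $\alpha_j=(\sum_le^{p\ell_{jl}})^{-1/p}$, and so
$$
\alpha_j=\sum_lq_{jl},\qquad\nabla\alpha_j=-\sum_lq_{jl}(o_l-o_{j-1}).
$$

Let $m=\max_{j,l}|\ell_{jl}|$ and $\zeta=\max_{j,l}|q_{jl}-1/b|$. Each $q_{jl}$ lies in $[0,1]$ and between the two numbers $b^{-1-1/p}e^{\pm(2p+1)m}$. Hence $\zeta\le1$ and $\zeta\le C\{\min(1,pm)+1/p\}$. If $D$ is the diameter of the polygon, then
$$
\min(1,pm)\le p\max_{j,l}|(o_l-o_j)^\top s|+pD.
$$
Also $\mathbb ED^2\le C\operatorname{tr}\Gamma$. Averaging over the block and an independent standard Gaussian $s$ gives
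$$
(\mathbb E\zeta^2)^{1/2}\le C\big(p\sqrt K/\sigma+1/p\big)\le C\rho^{-2/9}.
$$

The variable $\Theta=\sum_j|\beta^\top v_j|$ has a bounded fourth moment, and $1-\alpha_j\le b\zeta$. By the Cauchy–Schwarz inequality,
$$
\mathbb E(\zeta\Theta^2)\le C\rho^{-2/9},\qquad\mathbb E\eta_1^2\le C\rho^{-2/9}.\tag{A5}
$$

Second, we bound $\mu$. We have $\sum_j\theta_j=0$, and $\int\alpha_j\phi=\int c$ does not depend on $j$. Hence $\int\mu\phi=0$. Since $\mathbb E(\Theta D)<\infty$, we may differentiate under the expectation:
$$
\nabla\mu(s)=\frac1{2b}\,\mathbb E\sum_{j,l}\theta_jq_{jl}(o_l-o_{j-1}).\tag{A6}
$$

We claim that the right side vanishes when every $q_{jl}$ is replaced by $1/b$. Because $\sum_j\theta_j=0$, it then becomes a multiple of
$$
\sum_j\mathbb E\{o_{j-1}(o_j-o_{j-2})^\top\}\beta.
$$
Each $o_j$ is a linear combination of i.i.d. covariate vectors whose coefficients sum to zero. Thus $\mathbb E(o_jo_l^\top)=\gamma_{jl}\Gamma$ for scalars $\gamma_{jl}=\gamma_{lj}$. The claim follows because $\sum_j(\gamma_{j-1,j}-\gamma_{j-1,j-2})=0$, by symmetry and a cyclic shift of the index.

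We may therefore replace $q_{jl}$ by $q_{jl}-1/b$ in (A6). For any unit vector $e$, with expectations over the block only,
$$
|e^\top\nabla\mu(s)|^2\le C\,\mathbb E(\zeta^2\Theta^2)\sum_l\mathbb E(e^\top o_l)^2\le C\sigma^{-2}\,\mathbb E(\zeta^2\Theta^2).
$$
The Gaussian Poincaré inequality, the bound $\zeta\le1$ and (A5) now give
$$
\|\mu\|^2\le\int|\nabla\mu|^2\phi\le C\sigma^{-2}\rho^{-2/9}.
$$
Substituting this and (A5) into (A4), and using $N/\sigma^2=\rho^{1/9}$, proves the lemma. ∎

**Proof of Theorem 3.** Write $y_i=\beta^\top x_i+e_i$, so that $\operatorname{Var}(e_i)=(1-R^2)\operatorname{Var}(y)$. Corollary 1(ii) gives
$$
\mathbb E\Big\{\sum_{i=1}^n(Z_i-r_1)e_i\Big\}^2\le nr_1r_0(1-R^2)\operatorname{Var}(y).
$$
The contributions of different runs to $\sum_i(Z_i-r_1)\beta^\top x_i$ are independent and have mean zero. By Lemma A4, this sum has second moment at most $Cn\rho^{-1/9}$. The theorem follows from (2) and Minkowski's inequality. ∎

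## A5. Proof for statistical inference

**Proof of Corollary 3.** By (4) and Tonelli's theorem, the statistic has expectation at most one under the null hypothesis. Apply Markov's inequality. ∎

**Proof of Theorem 4.** Put $h_1=\{Y(1)-\mathbb EY(1)\}/r_1$ and $h_0=-\{Y(0)-\mathbb EY(0)\}/r_0$. The variables
$$
X_g=\sqrt{bN}(\hat\tau_g-\tau)=(bN)^{-1/2}\sum_{i\text{ in run }g}h_{Z_i}(U_i)
$$
are i.i.d. with mean zero. Given the covariates and the assignment, the summands are independent. Hence $\operatorname{Var}(X_1)\ge\sum_z\mathbb E\operatorname{Var}\{Y(z)\mid x\}/r_z$, which is bounded away from zero.

We next show that $X_1^2$ is uniformly integrable along the sequence. Split each $h_z$ into the centered version of $h_z1(|h_z|\le M)$ and a remainder. Write $X_1=X'+X''$ accordingly. By (1) and Hoeffding's lemma, $\mathbb Ee^{tX'}\le e^{t^2M^2/2}$ for all $t$. By Corollary 1(ii) and the fourth-moment condition, $\mathbb E(X'')^2\le C/M^2$. Since $M$ is arbitrary, uniform integrability follows.

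The Lindeberg central limit theorem now gives $(\hat\tau-\tau)/\operatorname{Var}(\hat\tau)^{1/2}\to\mathcal N(0,1)$ in distribution. The weak law for uniformly integrable arrays gives $n\hat V-n\operatorname{Var}(\hat\tau)\to0$ in probability.

Finally, $\mathbb E(\hat\tau\mid U_1,\dots,U_n)=\tau_n$. Therefore
$$
n\operatorname{Var}(\hat\tau)=n\mathbb E(\hat\tau-\tau_n)^2+\operatorname{Var}\{Y(1)-Y(0)\},
$$
and Theorem 3 gives the bound on $n\hat V$. ∎

## A6. Proof for the residual-sign design

We use the following case of the theorem of Wagner and Welzl (2001). If $N$ points are drawn independently from an absolutely continuous law on $\mathbb R^{N-1}$, their convex hull contains the origin with probability at most $2^{1-N}$.

**Proof of Theorem 5.** Let $\epsilon\in\{\pm1\}^N$ be the vector of residual signs, and identify the two patterns with $\pm1$. Given the units, $\epsilon$ and $-\epsilon$ have the same law. So every treatment probability is $1/2$.

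Append $N-1-K$ independent standard Gaussian coordinates to each pair's covariate difference. This gives i.i.d. vectors $V_1,\dots,V_N\in\mathbb R^{N-1}$ with a density. Almost surely they satisfy a linear dependence $\sum_k\lambda_kV_k=0$ that is unique up to scale and has every $\lambda_k\ne0$.

By rotational invariance of the added coordinates, the line spanned by $\lambda$ is uniformly distributed in the range of $I-H$, given the units. We may therefore generate $\epsilon$ as $\operatorname{sign}(\lambda)$ multiplied by an independent fair sign. Thus, for each $e\in\{\pm1\}^N$,
$$
\mathbb P(\epsilon=e\mid\text{units},V_1,\dots,V_N)=\tfrac12\,1\big[0\in\operatorname{conv}\{e_1V_1,\dots,e_NV_N\}\big].
$$

Normalize $w$ so that the right side of (4) is one. Then
$$
\nu(E)=\tfrac12\sum_{e=\pm1}\mathbb E\{w(B_1,e)1(eV_1\in E)\}
$$
defines an absolutely continuous probability measure on $\mathbb R^{N-1}$. Summing over sign vectors gives
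$$
\mathbb E\prod_kw(B_k,\epsilon_k)=2^{N-1}\,\nu^{\otimes N}\big\{(t_1,\dots,t_N):0\in\operatorname{conv}\{t_1,\dots,t_N\}\big\}\le1.
$$
This proves (4).

Now let $(x,y)$ be Gaussian, and put $M=I-H$ and $q=N-K$. After a linear change of covariates, the matrix $X$ of pair differences has i.i.d. standard Gaussian entries. The outcome differences are $d=X\beta+\varepsilon$, where the entries of $\varepsilon$ are i.i.d., centered and independent of $X$. Also $|\beta|^2=R^2\,\mathbb Ed_1^2$.

The Gaussian arcsine identity and rotational invariance give, respectively,
$$
\mathbb E(\epsilon_k\epsilon_l\mid X)=\frac2\pi\arcsin\frac{M_{kl}}{\sqrt{M_{kk}M_{ll}}},\qquad\mathbb E(X\beta\beta^\top X^\top\mid H)=\frac{N|\beta|^2}KH.
$$
The ratio of mean squared errors is $\mathbb E(\epsilon^\top d)^2/(N\mathbb Ed_1^2)$. Since $H_{kl}=-M_{kl}$ for $k\ne l$, and $u\arcsin u\ge u^2$, this ratio is at most
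$$
1-\frac{2R^2}{\pi K}\,\mathbb E\sum_{k\ne l}\frac{M_{kl}^2}{\sqrt{M_{kk}M_{ll}}}.\tag{A7}
$$

The symmetric matrix with entries $M_{kl}(M_{kk}M_{ll})^{-1/4}$ has rank $q$ and trace $\sum_k\sqrt{M_{kk}}$. Its squared Frobenius norm is therefore at least $(\sum_k\sqrt{M_{kk}})^2/q$, and its diagonal contributes exactly $q$ to that norm.

Moreover, $M_{kk}\sim\operatorname{Beta}(q/2,K/2)$. Hölder's inequality gives
$$
\big(\mathbb E\sqrt{M_{11}}\big)^2\ge\frac{(\mathbb EM_{11})^3}{\mathbb EM_{11}^2}=\frac{q^2(N+2)}{N^2(q+2)}.
$$
By Jensen's inequality, the expectation in (A7) is thus at least
$$
\frac{q(N+2)}{q+2}-q=\frac{qK}{q+2}.
$$
Substituting this into (A7) completes the proof. ∎
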